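# A short proof of the existence of an optimal orthogonalisation for lasso-type active set estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardivel, Servien and Concordet showed that a full-rank linear Gaussian model admits an orthogonalising transformation for which the lasso, or the adaptive lasso, has prescribed error probabilities and detection thresholds of minimal norm. We give a short and self-contained proof of this theorem. A transformation matters only through a left inverse of the design and a box of prescribed probability, and a direct compactness argument gives an optimal pair. The proof needs no maximum likelihood construction, Gauss–Markov theorem or Anderson inequality. As a complement, we recover the explicit form of an optimal transformation.

**Keywords:** Lasso, Adaptive lasso, Active set estimation, Preconditioning, Detection thresholds.

## 1 Introduction

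Suppose that we observe

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma), \tag{1}$$

where $X$ is an $n\times p$ matrix of rank $p$ and $\Gamma$ is invertible. The target is the active set $\mathcal A=\{i\mid\beta_i^*\neq0\}$. Let $G$ be the set of $n\times n$ matrices $U$ such that

$$(UX)^TUX=D=\operatorname{diag}(d_1,\dots,d_p)\quad\text{for some } d_1,\dots,d_p>0.$$

This set is not empty, since it contains $(X^TX)^{-1}X^T$ completed by zero rows. For $U\in G$, the least squares estimator computed from $(UY,UX)$ is

$$\hat\beta^{\rm ols}(U)=B_UY,\qquad\text{where } B_U=D^{-1}(UX)^TU\ \text{ satisfies } B_UX=I_p.$$

One estimates $\mathcal A$ by the support $\hat{\mathcal A}_U(\lambda)$ of

$$\underset{\beta\in\mathbb R^p}{\operatorname{argmin}}\left\{\frac12\|U(Y-X\beta)\|^2+\lambda\sum_{i=1}^p\frac{|\beta_i|}{|\hat\beta_i^{\rm ols}(U)|^{\gamma-1}}\right\}. \tag{2}$$

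The choice $\gamma=1$ gives the lasso (Tibshirani, 1996), and $\gamma=2$ gives the adaptive lasso (Zou, 2006). The denominators are almost surely non-zero. We treat both estimators together.

Tardivel et al. (2016) attach to each $U$ a tuning parameter that controls false detections, and a vector of thresholds above which coefficients are detected with high probability. Their Theorem 1 states that some $U\in G$ minimises the norm of this vector. They first construct transformations $V_\delta$ for which least squares coincides with maximum likelihood. They then show that this family dominates $G$, using the Gauss–Markov theorem and the inequality of Anderson (1955). A minimiser within the family comes from the continuity of a quantile function and compactness on a sphere.

Several related ideas are known. Jia and Rohe (2015) orthogonalise the design by left multiplication, and Rohe (2015) showed that the resulting lasso soft-thresholds the least squares estimator. Tardivel et al. (2020) give an analogous expression based on the best linear unbiased estimator. Tardivel et al. (2017, 2021) turn to a different criterion, the volume of a rectangular acceptance or confidence region. In particular, optimising over boxes of prescribed probability is their idea.

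Our simplification is to let the linear estimator vary together with the box. Small detection thresholds force small variances, and these bound the matrix of the estimator. A minimiser therefore exists, and there is no need to identify the best estimator first.

Section 2 treats a fixed transformation, and section 3 states the theorem. Section 4 compares the two proofs and recovers the link with maximum likelihood. All proofs are in the appendix, where the first three form the complete proof of the theorem.

## 2 Orthogonal-columns case

Fix $\alpha,\eta\in\,]0,1[$. Let $z_u$ be the $u$ quantile of $\mathcal N(0,1)$, and put $z=z_{1-\eta/p}$. Absolute values and inequalities between vectors are componentwise. For a $p\times n$ matrix $B$, let $s(B)$ be the vector of standard deviations of $B\varepsilon$:

$$s_i(B)=\sqrt{(B\Gamma B^T)_{ii}}.$$

Fix $U\in G$, so that the design $UX$ has orthogonal columns. The following definitions are those of Tardivel et al. (2016). The tuning parameter $\lambda_0(U)$ is the $1-\alpha$ quantile of $\max_i d_i|(B_U\varepsilon)_i|^\gamma$. The detection thresholds $c(U)$ and the set $\mathcal E_U$ of small coefficients are given by

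$$t_i(U)=\left(\frac{\lambda_0(U)}{d_i}\right)^{1/\gamma},\qquad c(U)=t(U)+z\,s(B_U),\qquad \mathcal E_U=\{i\in\mathcal A\mid|\beta_i^*|\leqslant c_i(U)\}.$$

As $B_U$ has rank $p$, the vector $B_U\varepsilon$ has a positive density on $\mathbb R^p$. The distribution function of the above maximum is thus continuous and strictly increasing on $[0,+\infty[$. So $\lambda_0(U)$ is the only positive number for which

$$\mathbb P\big(|B_U\varepsilon|\leqslant t(U)\big)=1-\alpha. \tag{3}$$

The error bounds below are Propositions 1 and 2 of Tardivel et al. (2016). We reprove them by the same thresholding argument.

**Proposition 1** *For every $U\in G$,*

$$\mathbb P\big(\hat{\mathcal A}_U(\lambda_0(U))\subset\mathcal A\big)\geqslant1-\alpha\quad\text{and}\quad\mathbb P\big(\mathcal A\setminus\mathcal E_U\subset\hat{\mathcal A}_U(\lambda_0(U))\big)\geqslant1-\eta.$$

## 3 General case

We now let $U$ vary. Let $\phi$ be the $L^q$ norm on $\mathbb R^p$, with $0<q\leqslant\infty$ (a quasi-norm if $q<1$).

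**Theorem 1 (Tardivel et al., 2016)** *For the lasso and for the adaptive lasso, some $U_\phi\in G$ satisfies*

1. $\mathbb P\big(\hat{\mathcal A}_{U_\phi}(\lambda_0(U_\phi))\subset\mathcal A\big)\geqslant1-\alpha$,
2. $\mathbb P\big(\mathcal A\setminus\mathcal E_{U_\phi}\subset\hat{\mathcal A}_{U_\phi}(\lambda_0(U_\phi))\big)\geqslant1-\eta$,
3. $\phi(c(U_\phi))\leqslant\phi(c(U))$ *for all* $U\in G$.

By proposition 1, only the third assertion needs an argument. The vector $c(U)$ depends only on the pair $(B_U,t(U))$, and the next lemma says which pairs occur.

**Lemma 1** *The map $U\mapsto(B_U,t(U))$ sends $G$ onto*

$$K=\big\{(B,t)\in\mathbb R^{p\times n}\times\mathbb R^p\ \big|\ BX=I_p,\ \ \mathbb P(|B\varepsilon|\leqslant t)=1-\alpha\big\}.$$

*A preimage of $(B,t)\in K$, with tuning parameter $\lambda_0(U)=1$, is*

$$U=\begin{pmatrix}\Delta B\\0\end{pmatrix},\qquad\Delta=\operatorname{diag}\big(t_1^{-\gamma/2},\dots,t_p^{-\gamma/2}\big). \tag{4}$$

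The theorem follows because $\phi(t+z\,s(B))$ attains its minimum on $K$. The proof uses only that $\phi$ is continuous with bounded sublevel sets. It therefore applies to every norm on $\mathbb R^p$, including those that are not monotone in the coordinates. Moreover, $K$ does not involve $\gamma$, so the lasso and the adaptive lasso attain exactly the same detection thresholds.

## 4 Comparison with the original approach

### 4.1 Comparison of the proofs

Table 1 lists the steps that Tardivel et al. (2016) use to obtain minimality, with their numbering.

| Original step | In the present proof |
|---|---|
| Construction of $V_\delta$ and identification with maximum likelihood (Lemma 1) | Replaced by formula (4) |
| Gauss–Markov theorem | Not used |
| Anderson's inequality (Lemma C) | Not used |
| Domination of every $U$ by some $V_\delta$ (Lemma 2) | Not used |
| Homogeneity, monotonicity and continuity of the quantile (Lemma A) | Replaced by one use of dominated convergence |
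| Restriction to a sphere and extension to its boundary (Lemma B) | Replaced by the bound $t\geqslant z_{1-\alpha/2}\,s(B)$ |

Table 1: The steps of the original proof and their counterparts.

### 4.2 Comparison with the maximum likelihood estimator

The original proof also shows that an optimal transformation can be built from the maximum likelihood estimator $B_0Y$, where

$$B_0=(X^T\Gamma^{-1}X)^{-1}X^T\Gamma^{-1}.$$

This is not part of theorem 1, but it can be recovered from it.

**Proposition 2** *For every $L^q$ norm $\phi$, the minimum of $\phi(t+z\,s(B))$ on $K$ is attained at a pair $(B_0,t^*)$. Formula (4) applied to this pair gives a transformation $U_\phi$ that satisfies theorem 1 and $\hat\beta^{\rm ols}(U_\phi)=B_0Y$.*

This transformation is the matrix $V_{\delta^*}$ of Tardivel et al. (2016), with $\delta_i^*=(t_i^*)^{-\gamma}$. The proof follows their comparison idea, and it is the only place where the next inequality is needed.

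**Lemma 2 (Anderson, 1955)** *Let $Z$ be a centred Gaussian vector in $\mathbb R^p$ with invertible variance matrix. For every closed convex set $C=-C$ and every $w\in\mathbb R^p$,*

$$\mathbb P(Z\in C+w)\leqslant\mathbb P(Z\in C).$$

We include a short proof, so that the complement is self-contained too. It combines two classical devices: the tensor power trick, and the rotation of two independent copies used by Brascamp and Lieb (1975) and Schechtman et al. (1998).

## 5 Conclusions

An orthogonalising transformation affects the active set estimator only through a left inverse of $X$ and a box of probability $1-\alpha$. In these variables, the existence of optimal detection thresholds reduces to minimising a continuous function on a compact set. Gaussian comparison is needed only for the further statement that the left inverse can be taken to be the maximum likelihood one.

## 6 Appendix

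**Proof (Proposition 1)** Write $t=t(U)$, $\lambda_0=\lambda_0(U)$, $Z=B_U\varepsilon$ and $b=B_UY=\beta^*+Z$. Since $(UX)^TUY=Db$, the criterion (2) equals, up to a term free of $\beta$,

$$\sum_{i=1}^p\left(\frac{d_i}2(\beta_i-b_i)^2+\lambda_0\frac{|\beta_i|}{|b_i|^{\gamma-1}}\right).$$

The $i$th summand is strictly convex, with one-sided derivatives $-d_ib_i\pm\lambda_0/|b_i|^{\gamma-1}$ at $0$. Its minimiser is therefore $0$ exactly when $d_i|b_i|^\gamma\leqslant\lambda_0$. Hence, almost surely,

$$\hat{\mathcal A}_U(\lambda_0)=\{i\mid|\beta_i^*+Z_i|>t_i\}.$$

On the event $\{|Z|\leqslant t\}$, no index with $\beta_i^*=0$ is selected. By (3), this gives the first bound.

If $i\in\mathcal A\setminus\mathcal E_U$ is not selected, then

$$-\operatorname{sgn}(\beta_i^*)Z_i\geqslant|\beta_i^*|-t_i>z\,s_i(B_U),$$

which has probability at most $\eta/p$. Summing over $i$ gives the second bound. □

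**Proof (Lemma 1)** By (3) and $B_UX=I_p$, the map takes its values in $K$.

Conversely, let $(B,t)\in K$. Then $B\varepsilon$ has a density and $\mathbb P(|B\varepsilon|\leqslant t)>0$, so every $t_i$ is positive. Define $U$ by (4). We have $UX=\binom{\Delta}{0}$, so $U\in G$, with $d_i=t_i^{-\gamma}$ and $B_U=\Delta^{-2}\Delta\Delta B=B$. Finally,

$$\mathbb P\Big(\max_i d_i|(B\varepsilon)_i|^\gamma\leqslant1\Big)=\mathbb P(|B\varepsilon|\leqslant t)=1-\alpha.$$

Thus $\lambda_0(U)=1$ and $t(U)=t$. □

**Proof (Theorem 1)** By proposition 1 and lemma 1, it suffices to show that the continuous function $F(B,t)=\phi(t+z\,s(B))$ attains its minimum on the non-empty set $K$. Let $m$ be any value of $F$ on $K$, and put $L=K\cap\{F\leqslant m\}$. We check that $L$ is compact, except in one case where $F$ is constant.

*Closedness.* Let $(B_k,t_k)\in K$ converge to $(B,t)$. Then $BX=I_p$, so $B\varepsilon$ has a density, and almost surely $|(B\varepsilon)_i|\neq t_i$ for all $i$. The indicator of $\{|B_k\varepsilon|\leqslant t_k\}$ therefore converges almost surely to that of $\{|B\varepsilon|\leqslant t\}$. Dominated convergence gives $(B,t)\in K$. So $K$ and $L$ are closed.

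*Boundedness.* Put $a=z_{1-\alpha/2}>0$. On $K$ we have $\mathbb P(|(B\varepsilon)_i|\leqslant t_i)\geqslant1-\alpha$ for each $i$, that is, $t\geqslant a\,s(B)$. If $z\geqslant0$, then

$$0\leqslant a\,s(B)\leqslant t\leqslant t+z\,s(B).$$

The last vector is bounded on $L$, hence so are $t$ and $s(B)$. As $\Gamma$ is positive definite, $s_i(B)$ is a norm of the $i$th row of $B$. So $B$ is bounded too.

If $z<0$, then $\eta/p>1/2$, which forces $p=1$. In that case $t=a\,s(B)$ on $K$, and $t+z\,s(B)=(a+z)s(B)$. Either $a+z=0$ and $F$ is constant on $K$, or $s(B)$, $t$ and $B$ are again bounded on $L$.

In all cases $F$ has a minimiser on $L$, which also minimises it on $K$. Formula (4) turns this minimiser into $U_\phi$. □

The remaining two proofs concern only section 4.2.

**Proof (Lemma 2)** After a linear change of variables, we may assume that $Z$ has the standard Gaussian law $\mu$. Let $M$ be the least constant such that $\mu(C+w)\leqslant M\mu(C)$ for all $C$ and $w$ as in the statement.

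We first show that $M$ is finite. Let $C$ be non-empty, and let $x$ be the point of $C+w$ nearest to the origin. By symmetry and convexity, the map $y\mapsto(y-x)/2$ sends $C+w$ into $C$. On $C+w$ it does not increase the Euclidean norm, because $\|x\|\leqslant\|y\|$, so it does not decrease the Gaussian density. Its Jacobian is $2^{-p}$. Hence $\mu(C)\geqslant2^{-p}\mu(C+w)$, and $M\leqslant2^p$.

For $v\in\mathbb R^p$, the set

$$C_v=\big\{u\ \big|\ (u+v)/\sqrt2\in C\text{ and }(u-v)/\sqrt2\in C\big\}$$

is closed, convex and symmetric. The map $(u,v)\mapsto(u+v,u-v)/\sqrt2$ is orthogonal, so it preserves $\mu\otimes\mu$. By Fubini's theorem,

$$\mu(C+w)^2=\int\mu\big(C_v+\sqrt2\,w\big)\,d\mu(v)\leqslant M\int\mu(C_v)\,d\mu(v)=M\mu(C)^2.$$

The definition of $M$ now gives $M\leqslant\sqrt M$, so $M\leqslant1$. □

**Proof (Proposition 2)** Let $(B,t)$ minimise $F$ on $K$, and put $W=(B-B_0)\varepsilon$. The jointly Gaussian vectors $W$ and $B_0\varepsilon$ are independent, because

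$$(B-B_0)\Gamma B_0^T=(B-B_0)X(X^T\Gamma^{-1}X)^{-1}=0.$$

Since $B\varepsilon=B_0\varepsilon+W$, we get $s(B_0)\leqslant s(B)$. Lemma 2, applied conditionally on $W$ to the box $C=\{x\mid|x|\leqslant t\}$, gives

$$\mathbb P(|B_0\varepsilon|\leqslant t)\geqslant\mathbb P(|B\varepsilon|\leqslant t)=1-\alpha.$$

The function $r\mapsto\mathbb P(|B_0\varepsilon|\leqslant rt)$ is continuous and vanishes at $0$. So $(B_0,rt)\in K$ for some $r\in\,]0,1]$.

If $z\geqslant0$, then $0\leqslant rt+z\,s(B_0)\leqslant t+z\,s(B)$, and so $F(B_0,rt)\leqslant F(B,t)$. If $z<0$, then $p=1$ and

$$F(B_0,rt)=|a+z|\,s(B_0)\leqslant|a+z|\,s(B)=F(B,t).$$

In both cases we may take $t^*=rt$. Lemma 1 gives $B_{U_\phi}=B_0$, which is the last assertion. □
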